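# Minimum Subsidies for Majority Approval of Efficient Demand Response Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we ask how much subsidy an efficient tariff needs so that a given share of the customers, whatever their valuations, is at least as well off as under average cost pricing. We consider the incentives of Barreto, Mojica-Nava, and Quijano, with an arbitrary nonnegative estimate of each customer's consumption computed from the current consumption of the others. With their original estimate, nobody who consumed at most the average loses, but all customers except one can lose. For affine prices and large societies with vanishing individual demand shares, we find the least subsidy that limits the fraction of losers to $\ell+o(1)$, for $0<\ell\le 1/2$. In units of the quadratic part of the generation cost it equals $\kappa/\ell-1$. Here $\kappa=1$ if equal consumption must receive equal incentives, $\kappa=27/32$ for deterministic schemes in which no single customer has a large influence on the estimates, and $\kappa=1/2$ if lotteries are allowed. Explicit schemes attain the three values. For unrestricted deterministic schemes we prove only that $69/128\le\kappa\le 27/32$.

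**Index Terms.** Demand response, mechanism design, average cost pricing, majority approval, derandomization.

## I. Introduction

Demand response (DR) programs change electricity prices so that customers take into account the cost they impose on the system. Under average cost pricing part of this cost is ignored, and the result is a *tragedy of the commons*. An efficient tariff raises the aggregate surplus, but it also moves money between customers. A regulator or a cooperative may be unable to adopt a tariff that harms most of them.

Barreto, Mojica-Nava, and Quijano [1] restore efficiency with an incentive that compares the consumption of each customer with an estimate, namely the average consumption of the others. Their scheme needs no private information, is individually rational, treats equal consumptions equally, and runs a deficit. They identify the customers who benefit from the incentive when consumption is held fixed. They leave open the comparison with the inefficient equilibrium, which is the situation that customers actually give up.

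In this work we make that comparison and ask a further question: *if customers vote according to their surplus, how large a subsidy guarantees that an efficient tariff is approved?* As in [1], the tariff depends only on current consumption, and the operator uses neither valuations nor historical baselines.

The answer depends on how the operator may distinguish between customers. Consider a quadratic generation cost and a large society of small customers. Securing half of the votes costs 100% of the generation cost under equal treatment, and nothing if a lottery is allowed. A deterministic personalized scheme does it for 68.75%, which is optimal among deterministic schemes that are insensitive to any single meter.

### A. Contributions

Our contributions are the following: 1) for any convex price, we bound each customer's loss relative to the inefficient equilibrium, which gives an answer to the question left open in [1]; 2) we construct three schemes and bound their number of losers in every finite society, two of them for any convex price and one for affine prices; and 3) for affine prices and large societies of small customers, we prove that each scheme uses the least subsidy in its class, for every required approval rate in $[1/2,1)$.

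### B. Related Literature

Moulin studies the inefficiency of average cost sharing in [2] and efficient cost sharing methods in [3]. He shows that exact budget balance is possible precisely for polynomial costs of degree below the number of users. Egozcue [4] proves participation and ranking properties conjectured in [3], and Guo and Conitzer [5] optimize the redistribution of VCG payments. In these works participation is measured against zero surplus, rather than against the equilibrium being replaced.

Roemer [6] considers efficient allocations that Pareto dominate the equilibrium of a commons. Sallee [7] shows that Pigouvian reforms create losers when burdens cannot be predicted, and De Borger and Proost [8] model votes on road pricing. We know of no earlier worst-case tradeoff between the subsidy and the number of losers.

Our proofs borrow three ideas. The uniform lottery, the distribution that opposes it, and the constant $1/2$ come from General Lotto games [9]–[11]. The use of hat puzzles to remove randomness from mechanisms is due to Aggarwal *et al.* [12]; see also [13]. The alternating sign rule is the solution of a known puzzle [14].

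Derandomization alone does not solve our problem. Losses depend on past consumption, which the tariff does not see, so part of them can be concentrated on the customers that a deterministic scheme protects least. This leads to a different game, whose solution gives the constant $27/32$.

### C. Organization of the Paper

Section II introduces the model. Section III bounds individual losses and presents the schemes. Section IV gives the minimum subsidies, and Section V contains examples. Section VI presents conclusions and limitations. All proofs are in the Appendix.

## II. Problem Statement

In this section we recall the model of [1] and define the guarantees that we study.

### A. Electricity System Model

There are $N\ge2$ customers. Customer $i$ consumes $q_i\ge0$, and we write $Q=\|\boldsymbol q\|_1$ and $s_i=Q-q_i$. The generation cost is $C(Q)=Qp(Q)$. Under average cost pricing the surplus of customer $i$ is
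$$U_i(\boldsymbol q)=v_i(q_i)-q_i\,p(Q).$$

**Assumption 1.** *Each valuation $v_i$ is differentiable, strictly concave, and non-decreasing, with $v_i(0)=0$. The price $p$ is differentiable, convex, non-decreasing, and not constant.*

This assumption holds throughout. The price is *affine* if $p(z)=\beta z+b$ with $\beta>0$ and $b\ge0$.

A *society* consists of $N$ valuations together with a Nash equilibrium $\boldsymbol\xi$ of the game with payoffs $U_i$. For an affine price $\boldsymbol\xi$ is unique, because the game has the strictly concave potential $\sum_i v_i(q_i)-bQ-\frac\beta2(Q^2+\sum_iq_i^2)$. Let $\boldsymbol\mu$ be the unique maximizer of $\sum_iU_i$, and put
$$M=\|\boldsymbol\mu\|_1,\qquad X=\|\boldsymbol\xi\|_1 .$$
We do not assume that the equilibria are interior or that $\mu_i\le\xi_i$.

### B. Incentives Schemes

A *scheme* is a list of measurable estimates $f_i=f_i(\boldsymbol q_{-i})\ge0$. Following [1], it pays the incentives
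$$I_i(\boldsymbol q)=s_i\big(p(s_i+f_i)-p(Q)\big),$$
and the surplus becomes
$$W_i(\boldsymbol q)=U_i(\boldsymbol q)+I_i(\boldsymbol q)=v_i(q_i)-C(Q)+s_i\,p(s_i+f_i).$$
The last term does not depend on $q_i$. Hence $\boldsymbol\mu$ is the unique Nash equilibrium under every scheme. The condition $f_i\ge0$ ensures that an idle customer is never charged, so the scheme is individually rational. The scheme of [1] uses $f_i=s_i/(N-1)$.

The *subsidy* is $S(\boldsymbol q)=\sum_iI_i(\boldsymbol q)$. For an affine price,
$$I_i=\beta s_i(f_i-q_i),\qquad S(\boldsymbol q)=\beta\Big(\sum_is_if_i-Q^2+\sum_iq_i^2\Big).\tag{1}$$
In this case every bill of the form $C(Q)-H_i(\boldsymbol q_{-i})$ that never charges an idle customer comes from a scheme, wherever $s_i>0$.

A *randomized* scheme is drawn independently of the society and announced before customers act. Gains and losses are evaluated after the draw.

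### C. Losers and Subsidies

Customer $i$ *loses* if $W_i(\boldsymbol\mu)<U_i(\boldsymbol\xi)$, and approves otherwise. We denote the number of losers by $L$.

A *program* specifies a scheme, possibly randomized, for each $N$. A sequence of nonzero profiles indexed by $N$ is *diffuse* if $\max_iq_i/Q\to0$. A sequence of societies is diffuse if its profiles $\boldsymbol\mu$ are.

**Definition 1.** *For an affine price, a program guarantees $(\ell,\sigma)$ if, for every $\eta>0$ and every diffuse sequence of societies,*
$$\Pr\big[\,L\le(\ell+\eta)N\ \text{ and }\ S(\boldsymbol\mu)\le(\sigma+\eta)\beta M^2\,\big]\to1 .$$

When $b=0$, $\sigma$ is the subsidy as a fraction of the generation cost. We consider two restrictions on programs. The first is the first fairness condition of [1].

**Condition 1** (Equal treatment). *In every realization, $q_i=q_j$ implies $I_i(\boldsymbol q)=I_j(\boldsymbol q)$.*

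**Condition 2** (Stability). *Let $\boldsymbol q^{j}$ be $\boldsymbol q$ with $q_j$ replaced by zero. A deterministic program is stable if, along every diffuse sequence of profiles,*
$$\max_j\sum_{i\ne j}\big|f_i(\boldsymbol q_{-i})-f_i(\boldsymbol q^{j}_{-i})\big|=o(Q).$$

Stability says that disconnecting one small customer has a negligible total effect on the estimates. For the scheme of [1] the sum equals $q_j$.

## III. Incentives with Few Losers

We first bound the loss of each customer, and then use the bound to design schemes.

### A. Individual Losses

**Lemma 1.** *For every society and scheme, with $s_i$ and $f_i$ evaluated at $\boldsymbol\mu$,*
$$U_i(\boldsymbol\xi)-W_i(\boldsymbol\mu)\le p'(M)\big[\xi_i(2M-X)-\mu_i^2-s_if_i\big].\tag{2}$$

For affine prices the bound can be nearly attained by all customers at once.

**Lemma 2.** *Let the price be affine and let $\zeta>0$. Suppose that two vectors $\boldsymbol\mu,\boldsymbol\xi$ with totals $M,X$ satisfy $0\le\mu_i<\xi_i<2M-X$ for all $i$. Then they are the optimum and the equilibrium of a society in which the two sides of (2) differ by at most $\zeta$, for every customer and every scheme.*

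These lemmas give the comparison left open in [1].

**Theorem 1.** *Under the scheme $f_i=s_i/(N-1)$,*
$$W_i(\boldsymbol\mu)-U_i(\boldsymbol\xi)\ge p'(M)\Big[\frac{(X-M)^2}{N}-(2M-X)\Big(\xi_i-\frac XN\Big)\Big],$$
*and no customer with $\xi_i\le X/N$ loses. For every affine price and $N\ge3$ there is a society with $N-1$ losers.*

### B. Weighted Schemes

To reduce the number of losers we multiply the estimate of [1] by a weight:
$$f_i=w_i\,\frac{s_i}{N-1},\tag{3}$$
where $w_i\ge0$ does not depend on $q_i$. Given $w>0$, we consider three choices.

*1) Flat scheme:* $w_i=w$ for all $i$.

*2) Alternating scheme:* Split the customers into $K=\lfloor\sqrt N\rfloor$ fixed groups whose sizes differ by at most one. Number the members of each group $1,2,\dots$, and let $a_i$ be the number of customer $i$. An *inversion* is a pair of members with $a_j<a_k$ and $q_j>q_k$. Let $n_i$ count the inversions in the group of $i$ that do not involve $i$. Set
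$$w_i=\begin{cases}4w/3,& a_i+n_i\text{ even},\\ 2w/3,& a_i+n_i\text{ odd}.\end{cases}$$
Nobody can affect her own weight. Nevertheless, the two weights alternate when the group is sorted by consumption.

*3) Lottery scheme:* The $w_i$ are independent and uniform on $[0,2w]$.

**Theorem 2.** *The following bounds hold in every society.*

*i. The flat scheme has $L<1+(N-1)/w$.*

*ii. If the price is affine, the alternating scheme has*
$$L\le\frac{27}{32}\cdot\frac{N-1}{w}+\frac98+\sqrt N .$$

*iii. The lottery scheme has $\mathbb E L\le1+(N-1)/(2w)$. The probability that $L$ exceeds this bound by more than $\eta N$ is at most $e^{-2\eta^2N}$.*

For an affine price and $w=1$, the lottery has the same expected subsidy as the scheme of [1] at every profile. Its expected number of losers is at most $(N+1)/2$, compared with a worst case of $N-1$.

## IV. Minimum Subsidies

Our main result shows that each scheme is optimal in its class.

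**Theorem 3.** *Let the price be affine and let $0<\ell\le1/2$. The least $\sigma$ for which some program guarantees $(\ell,\sigma)$ is*
$$\sigma=\frac{\kappa}{\ell}-1,$$
*where*

*i. $\kappa=1$ among programs with equal treatment, randomized or not;*

*ii. $\kappa=27/32$ among stable deterministic programs;*

*iii. $\kappa=1/2$ among all randomized programs.*

*These values are attained by the flat, alternating, and lottery schemes, respectively, with $w=\kappa/\ell$. Moreover:*

*iv. Every deterministic program that guarantees $(\ell,\sigma)$, stable or not, has $\sigma\ge\frac{69}{128\,\ell}-1$.*

Let us explain the constant $27/32$. Write $X=(1+\varepsilon)M$. In units of $\beta M^2$, the first terms of (2) add up to $1-\varepsilon^2$. A part $1-\varepsilon$ is distributed in proportion to $\boldsymbol\mu$, and alternation halves its effect. The remaining part $\varepsilon(1-\varepsilon)$ can fall on any customers. The sum $(1-\varepsilon)(\frac12+\varepsilon)$ is largest at $\varepsilon=1/4$, where it equals $9/16$. Dividing by the lower relative weight $2/3$ gives $27/32$.

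At $\ell=1/2$ the subsidy of the lottery can be made exactly zero. We use a weighted form of the balanced method of [3] for quadratic costs.

**Proposition 1.** *Let the price be affine and $N\ge3$. Draw independent weights $w_i$ uniformly from $(0,2)$, put $\Omega=\sum_iw_i$, and define*
$$s_if_i=\sum_{j<k,\ \ j,k\ne i}2q_jq_k\,\frac{w_i}{\Omega-w_j-w_k},$$
*with $f_i=0$ if $s_i=0$. Then $S(\boldsymbol q)=0$ for every profile and every draw. For every $\eta>0$ and every diffuse sequence of societies, with probability tending to one,*
$$L\le\Big(\tfrac12(1-\varepsilon^2)_++\eta\Big)N,\qquad \varepsilon=X/M-1 .$$

Thus, this scheme wins a strict majority in large diffuse societies whenever the overuse $\varepsilon$ stays away from zero.

The gap between deterministic schemes and lotteries comes from the response of demand. It disappears if customers only compare the two bills for the same profile, which is the criterion used in [1].

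**Proposition 2.** *Let the price be affine and $w>0$. There is a stable deterministic program such that, along every diffuse sequence of profiles,*
$$\#\{i:I_i(\boldsymbol q)<0\}\le\Big(\frac1{2w}+o(1)\Big)N,\qquad S(\boldsymbol q)\le(w-1+o(1))\beta Q^2 .$$

## V. Illustrative Examples

Table I evaluates Theorem 3 for the cost $C(Q)=\beta Q^2$ used in the simulations of [1].

**Table I.** Least subsidy as a fraction of the generation cost.

| Approval rate $1-\ell$ | Equal treatment | Stable deterministic | Randomized |
|---|---|---|---|
| $1/2$ | $1$ | $11/16$ | $0$ |
| $2/3$ | $2$ | $49/32$ | $1/2$ |
| $3/4$ | $3$ | $19/8$ | $1$ |

To illustrate the alternating scheme, take a group with consumptions $(3,1,4,2)$. Then $(n_1,\dots,n_4)=(1,2,2,1)$, so members 1 and 2 receive the high weight, and members 3 and 4 receive the low one. In increasing order of consumption the members are $2,4,1,3$, with weights high, low, high, low.

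## VI. Conclusions and Future Directions

Efficiency and individual rationality do not imply that a DR program is popular, since the scheme of [1] can harm all customers but one. For affine prices and diffuse societies we have found the subsidy needed for approval in three classes of programs. At a given subsidy $\sigma\ge1$, equal treatment exactly doubles the worst-case fraction of losers relative to a lottery. No deterministic program matches the lottery.

Future work could address approval rates below one half and minimum subsidies for nonlinear prices.

### A. Limitations

We have not determined the optimal constant for deterministic programs without stability. Theorem 3 places it between $69/128$ and $27/32$. The lower bounds concern the worst case over valuations and tariffs without baselines, so reliable historical data could reduce the subsidy. We treat one time period and count losers without weighing their losses. Finally, the two cheaper schemes treat identical customers differently, which a regulator may not allow.

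## VII. Appendix

We use two standard results [15]. By Hoeffding's inequality, a sum of $n$ independent variables in $[0,1]$ deviates from its mean by more than $t$ in a given direction with probability at most $e^{-2t^2/n}$. The Lovász local lemma concerns finitely many events of probability at most $\pi$, each mutually independent of all but $d$ of the others. If $e\pi(d+1)\le1$, then with positive probability none of them occurs.

### Proof of Lemma 1

Optimality gives $v_i'(\mu_i)\le p(M)+Mp'(M)$, with equality if $\mu_i>0$. By concavity,
$$v_i(\xi_i)-v_i(\mu_i)\le\big(p(M)+Mp'(M)\big)(\xi_i-\mu_i).\tag{4}$$
Convexity of $p$ gives
$$p(X)\ge p(M)+(X-M)p'(M),\qquad I_i(\boldsymbol\mu)\ge s_i(f_i-\mu_i)p'(M).\tag{5}$$
Substitute (4) and (5) into
$$U_i(\boldsymbol\xi)-W_i(\boldsymbol\mu)=v_i(\xi_i)-v_i(\mu_i)-\xi_ip(X)+\mu_ip(M)-I_i(\boldsymbol\mu).$$
The terms in $p(M)$ cancel, and $s_i=M-\mu_i$ gives (2). ∎

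### Proof of Lemma 2

Since $\mu_i<\xi_i$ and $X+\xi_i<2M$, there is a continuous, positive, strictly decreasing function $v_i'$ with
$$v_i'(\mu_i)=b+2\beta M,\qquad v_i'(\xi_i)=b+\beta(X+\xi_i).$$
These are the first order conditions for the optimum and the equilibrium, and they suffice by concavity. Choose $v_i'$ to stay close to $b+2\beta M$ on all but a short final part of $[\mu_i,\xi_i]$. Then (4) is tight to within $\zeta$. Both inequalities in (5) are equalities for an affine price. ∎

### Proof of Theorem 1

For $c\ge0$ we have $\mu_i^2+cs_i^2\ge\frac c{1+c}(\mu_i+s_i)^2$. Hence, for every scheme of the form (3), Lemma 1 gives
$$U_i(\boldsymbol\xi)-W_i(\boldsymbol\mu)\le p'(M)\Big[\xi_i(2M-X)-\frac{w_i}{N-1+w_i}M^2\Big].\tag{6}$$
Setting $w_i=1$ and using $M^2=(X-M)^2+X(2M-X)$ proves the inequality. If $X\le2M$, it shows that customers with $\xi_i\le X/N$ do not lose. If $X>2M$, nobody loses by (6).

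For the last claim take $\boldsymbol\mu=(0,1,\dots,1)$ and $\xi_i=\mu_i+t$ in Lemma 2. As $t,\zeta\downarrow0$, the loss of each customer $i\ge2$ tends to $\beta(N-2)/(N-1)>0$. ∎

### Proof of Theorem 2

By (6), nobody loses if $X\ge2M$. Assume that $X<2M$, and put
$$\varepsilon=\frac XM-1,\qquad x_i=\frac{\xi_i(2M-X)}{M^2}\ge0 .$$
Then $\sum_ix_i=1-\varepsilon^2\le1$, and every loser satisfies
$$x_i>\frac{w_i}{N-1+w_i}.\tag{7}$$

*Part (i).* Sum (7) over the losers.

*Part (ii).* First we verify the alternation [14]. Rank a group by increasing consumption, breaking ties by increasing number. Let $r_i$ be the rank of $i$, and let $n$ be the total number of inversions in the group. Suppose that $A$ members with smaller numbers rank above $i$, and $B$ members with larger numbers rank below $i$. Then $r_i=a_i-A+B$ and $n=n_i+A+B$. Thus $a_i+n_i\equiv r_i+n\pmod 2$, and the weights alternate with the rank.

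Write $w_i=\frac23wT_i$ with $T_i\in\{1,2\}$, and let
$$u=\frac{2w/3}{N-1+4w/3}.$$
By (7), every loser has $x_i>T_iu$. Since $\frac{9}{16u}=\frac{27(N-1)}{32w}+\frac98$, it suffices to prove that $L\le\frac9{16u}+K$.

Suppose that $\xi_j<\mu_j$ for some $j$. The first order conditions give
$$b+\beta(X+\xi_j)\ge v_j'(\xi_j)\ge v_j'(\mu_j)=b+2\beta M,$$
so $\xi_j\ge(1-\varepsilon)M$. Consequently $\sum_{i\ne j}x_i\le2\varepsilon(1-\varepsilon)\le\frac12$. Hence $L\le1+\frac1{2u}$, which is enough.

Now suppose that $\xi_i\ge\mu_i$ for all $i$. Write $x_i=y_i+d_i$, where
$$y_i=(1-\varepsilon)\frac{\mu_i}M,\qquad d_i=(1-\varepsilon)\frac{\xi_i-\mu_i}M\ge0 .$$
Then $\sum_iy_i=1-\varepsilon$ and $\sum_id_i=\varepsilon(1-\varepsilon)$. Define
$$\psi_1(y)=\min\{y,u\},\qquad \psi_2(y)=\min\{(y-u)_+,u\}.$$
These functions are non-decreasing, take values in $[0,u]$, and satisfy $\psi_1(y)+\psi_2(y)\le y$. The inequality $y_i+d_i>T_iu$ implies $d_i+\psi_{T_i}(y_i)\ge u$. Therefore
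$$Lu\le\varepsilon(1-\varepsilon)+\sum_i\psi_{T_i}(y_i).$$

In a non-decreasing sequence in $[0,u]$, the sums over odd and even positions differ by at most $u$. Each is thus at most half of the total plus $u/2$. Applying this to $\psi_1$ and $\psi_2$ in each group yields $\sum_i\psi_{T_i}(y_i)\le\frac12(1-\varepsilon)+Ku$. We conclude that
$$Lu\le(1-\varepsilon)\big(\tfrac12+\varepsilon\big)+Ku\le\tfrac9{16}+Ku .$$

*Part (iii).* By (7), every loser has $w_i<(N-1+2w)x_i$. The $x_i$ do not depend on the draw. These $N$ events are therefore independent, and their probabilities add up to at most $(N-1+2w)/(2w)$. Hoeffding's inequality completes the proof. ∎

### Proof of Theorem 3

*Step 1: Upper bounds.* By (1), a scheme of the form (3) satisfies
$$\frac{S(\boldsymbol q)}{\beta Q^2}\le\frac{\sum_iw_i}{N-1}-1+\frac{\max_iq_i}{Q}.\tag{8}$$
For each of the three schemes $\sum_iw_i/N\to w$, in probability for the lottery. With $w=\kappa/\ell$, Theorem 2 and (8) give the stated guarantees.

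The flat scheme has equal treatment. In the alternating scheme, replacing $q_j$ by zero changes weights only in the group of $j$, which has $g=O(\sqrt N)$ members. All weights are at most $2w$, so the sum in Condition 2 is at most
$$2w\Big(q_j+\frac{gQ}{N-1}\Big)=o(Q).\tag{9}$$
Hence this scheme is stable.

*Step 2: Test societies.* Suppose that a program guarantees $(\ell,\sigma)$, and fix any $w>\max\{0,1+\sigma\}$. It suffices to show that $w\ell\ge\kappa$, where $\kappa=69/128$ in part (iv).

Fix $c>0$ and a small $\eta>0$. We use societies with $\boldsymbol\mu\in[0,2]^N$ and $M\ge cN$. The convergence in Definition 1 is uniform over these societies, since otherwise we could select a diffuse sequence that violates it. The same applies to Condition 2. By (1), $S(\boldsymbol\mu)/\beta\ge(M-2)\sum_if_i-M^2$. Hence, uniformly and with probability tending to one,
$$L\le(\ell+\eta)N,\qquad\sum_if_i\le wM.\tag{10}$$
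For a deterministic program, (10) holds in all these societies once $N$ is large.

Apply Lemma 2 with $\zeta=\beta$. Since $\mu_i^2\le4$ and $s_i\le M$, customer $i$ loses in the resulting society whenever
$$\xi_i\,(2-X/M)-f_i>5/M.\tag{11}$$
For large $N$ we may always take $\xi_i=\mu_i+1/N$. We call this the *rigid society* of $\boldsymbol\mu$. In it, customer $i$ loses whenever $\mu_i-f_i>7/M$.

*Step 3: Equal treatment.* Let $k=\lceil(\ell+2\eta)N\rceil$. Consider the two profiles in which the first $k$, or the first $k+1$, customers consume one unit and the rest consume nothing. For large $N$, some realization satisfies (10) in both rigid societies.

By (1) and equal treatment, customers with equal consumption have equal estimates. The active customers cannot all lose, so in both profiles their estimate is at least $1-7/k$. Customer $k+1$ has the same estimate in both profiles, and she is idle in the first. Thus every estimate in the first profile is at least $1-7/k$. Now (10) gives $N(1-7/k)\le wk$. Letting $N\to\infty$ and then $\eta\to0$ proves that $w\ell\ge1$.

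*Step 4: Randomized programs.* In the remaining steps the $\mu_i$ are drawn independently of each other and of the scheme. Each is uniform on $[0,2]$ with probability $\rho$, and zero otherwise. Then $M/N\to\rho$ in probability, and we take $c=\rho/2$. The estimate $f_i$ is independent of $\mu_i$. The tail $G(t)=\Pr(\mu_i>t)$ satisfies
$$G(t)\ge\rho(1-t/2)\quad\text{whenever }\rho(1-t/2)\le1.\tag{12}$$

Take $\rho=2\ell$, and put $\hat f_i=\min\{f_i,2\}$. For large $N$ and $M\ge cN$, every customer with $\mu_i>\hat f_i+\eta$ loses in the rigid society. By (10), with probability tending to one there are at most $(\ell+\eta)N$ such customers and $\sum_i\hat f_i\le wM$. Both quantities are always at most $2N$, so we may take expectations and use (12). In the limit,
$$\ell+\eta\ge\rho\Big(1-\frac{w\rho+\eta}2\Big).$$
Letting $\eta\to0$ gives $\ell\ge2\ell(1-w\ell)$, that is, $w\ell\ge1/2$.

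*Step 5: Deterministic programs.* Now $\boldsymbol\xi$ can be chosen with knowledge of the estimates. Put
$$z_i=\tfrac43f_i,\qquad Y_i=(z_i-\mu_i)_+ .$$

**Claim.** *Fix $\theta>0$. For large $N$ and every $\boldsymbol\mu\in[0,2]^N$ with $M\ge cN$, any set $A$ with $\max_{i\in A}Y_i\le2$ and $\sum_{i\in A}Y_i\le M/4-\theta N$ has at most $(\ell+\eta)N$ members.*

To see this, set $\xi_i=\mu_i+Y_i\mathbf 1_{i\in A}+\tau$, with $\tau$ chosen so that $X=5M/4$. Then $\theta\le\tau\le1/2$ and $\xi_i\le9/2<2M-X$, so Lemma 2 applies. For $i\in A$ we have $\xi_i\ge z_i+\theta$, and the left side of (11) is at least $3\theta/4$. All members of $A$ lose, and the claim follows from (10).

To prove (iv), take $\rho=8\ell/5$ and $0<h<2/5$. Choose $\eta$ so that $h(\ell+2\eta)<\rho/4$. By the claim, with probability tending to one fewer than $\lceil(\ell+2\eta)N\rceil$ customers have $Y_i<h$.

The event $Y_i<h$ is the event $\mu_i>\min\{z_i,3\}-h$. Inequality (12) applies because $\rho(1+h/2)<1$. Taking expectations as in Step 4, we obtain
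$$\ell+2\eta\ge\rho\Big(1+\frac h2-\frac23w\rho\Big).$$
Letting $\eta\to0$ and then $h\to2/5$ gives $\frac58\ge\frac65-\frac{16}{15}w\ell$. Hence $w\ell\ge69/128$.

*Step 6: Stable deterministic programs.* Suppose that $w\ell<27/32$. Take $\rho=4\ell/3\le2/3$, and define $\gamma\in(0,3/4)$ by
$$\tfrac43w\rho=\tfrac{16}9w\ell=\tfrac32-2\gamma .$$
Choose $\eta<\rho\gamma/2$. Below, $o_P(1)$ denotes a term that tends to zero in probability. By (10),
$$\frac1N\sum_iz_i\le\frac32-2\gamma+o_P(1).\tag{13}$$

For $\lambda\in[0,2]$ and $z\ge0$ let
$$\phi_\lambda(m,z)=\big(\lambda-(z-m)_+\big)_+,\qquad \bar\phi_\lambda(z)=\mathbb E\,\phi_\lambda(\mu_1,z)=\int_{z-\lambda}^zG(t)\,dt .$$
Both functions take values in $[0,2]$ and are 1-Lipschitz in $z$ and in $\lambda$.

On the nonnegative part of $[z-\lambda,z]$ we use (12). The negative part, if any, is $[-a,0]$ with $a\le2$. Since $\rho\le2/3$,
$$\int_{-a}^0G(t)\,dt=a\ge\rho a\Big(1+\frac a4\Big)=\int_{-a}^0\rho\Big(1-\frac t2\Big)dt .$$
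It follows that
$$\bar\phi_\lambda(z)\ge\rho\lambda\Big(1-\frac z2+\frac\lambda4\Big).\tag{14}$$

Next we use stability to pass from expectations to realized profiles. Let $\Delta_i=\phi_\lambda(\mu_i,z_i)-\bar\phi_\lambda(z_i)$. Then $|\Delta_j|\le2$ and $\mathbb E[\Delta_j\mid\boldsymbol\mu_{-j}]=0$. For $i\ne j$, let $\Delta_i^j$ be $\Delta_i$ evaluated at $\boldsymbol\mu^j$. It does not depend on $\mu_j$, so $\mathbb E[\Delta_i^j\Delta_j]=0$. Hence
$$\mathbb E\Big(\sum_i\Delta_i\Big)^2\le4N+2\sum_j\mathbb E\sum_{i\ne j}|\Delta_i-\Delta_i^j| .$$
The inner sum is always at most $4N$. It is also at most $8/3$ times the sum in Condition 2, which is uniformly $o(N)$ when $M\ge cN$. The right side is therefore $o(N^2)$, and $\frac1N\sum_i\Delta_i=o_P(1)$. By the Lipschitz property and a finite grid, this holds uniformly in $\lambda\in[0,2]$.

Together with (13) and (14), this gives, uniformly in $\lambda\in[0,2]$,
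$$\frac1N\sum_i(\lambda-Y_i)_+\ge\rho\lambda\Big(\frac14+\gamma+\frac\lambda4\Big)-o_P(1).\tag{15}$$

Let $k=\lceil\rho(\frac34+\frac\gamma2)N\rceil$, so that $(\ell+\eta)N<k\le N$. Let $A$ consist of $k$ customers with the smallest values $Y_i$, and put $\lambda^*=\max_{i\in A}Y_i$.

If $\lambda^*\ge2$, the left side of (15) at $\lambda=2$ is at most $2k/N$, while the right side tends to $2\rho(\frac34+\gamma)$. Hence $\lambda^*<2$ with probability tending to one. On this event, (15) at $\lambda^*$ gives
$$\frac1N\sum_{i\in A}Y_i=\frac{k\lambda^*}N-\frac1N\sum_i(\lambda^*-Y_i)_+\le\rho\lambda^*\Big(\frac{1-\gamma}2-\frac{\lambda^*}4\Big)+o_P(1)\le\frac\rho4(1-\gamma)^2+o_P(1).$$
Since $M/(4N)\to\rho/4$ and $(1-\gamma)^2<1$, the set $A$ satisfies the hypotheses of the claim for some fixed $\theta>0$, with probability tending to one. This contradicts $k>(\ell+\eta)N$. Therefore $w\ell\ge27/32$. ∎

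### Proof of Proposition 1

For each pair $j<k$, the fractions $w_i/(\Omega-w_j-w_k)$ add up to one over $i\ne j,k$. Thus $\sum_is_if_i=Q^2-\sum_iq_i^2$, and $S=0$ by (1).

If $X\ge2M$, nobody loses. Otherwise let $\delta=\max_i\mu_i/M$, and define $x_i$ as in the proof of Theorem 2. At $\boldsymbol\mu$,
$$s_if_i\ge\frac{w_i}\Omega\Big(s_i^2-\sum_{j\ne i}\mu_j^2\Big)\ge\frac{w_i}{\Omega}(1-3\delta)M^2 .$$
For large $N$ we have $\delta<1/3$, and by Lemma 1 every loser has $w_i<x_i\Omega/(1-3\delta)$. With probability tending to one, $\Omega/(1-3\delta)\le(1+\eta)N$.

The events $w_i<(1+\eta)Nx_i$ are independent, and their probabilities add up to at most $(1+\eta)(1-\varepsilon^2)N/2$. Hoeffding's inequality with $t=\eta N/2$ gives the result. ∎

### Proof of Proposition 2

Use the groups of the alternating scheme, ranked as before. In a group of size $g$ let $J=\lceil g^{1/4}\rceil$. For each member and each ranking of the other members, draw an independent uniform level in $\{1,\dots,J\}$. A ranking of the whole group then assigns independent levels $l_i$ to its members.

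Call a ranking *bad* if, for some $r$ and $l$, the number of members of level $l$ among the top $r$ differs from $r/J$ by more than $g^{2/3}$. This has probability at most $2gJe^{-2g^{1/3}}$. Each ranking uses $g$ draws, and each draw is used by $g$ rankings. For large $g$, the local lemma with $d=g(g-1)$ gives a choice of levels with no bad ranking.

Fix such a choice, and use (3) with $w_i=2wl_i/J$. This weight does not depend on $q_i$, and the program is stable by (9). Taking $r=g$ and noting that $Jg^{2/3}=o(g)$, we get $\sum_iw_i=(w+o(1))N$. The subsidy bound follows from (8).

If $I_i<0$, then $f_i<q_i$, which implies
$$\frac{l_i}J<t_i,\qquad\text{where }t_i=\frac{(N-1+2w)\,q_i}{2wQ}.$$
Within a group, the members with $t_i>l/J$ are the top $r_l$ members for some $r_l$. At most $r_l/J+g^{2/3}$ of them have level $l$. Moreover, $\sum_lr_l/J$ is at most the sum of the $t_i$ over the group. Summing over levels and groups, the number of negative incentives is at most $\sum_it_i+o(N)=N/(2w)+o(N)$. ∎

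## References

[1] C. Barreto, E. Mojica-Nava, and N. Quijano, "Incentives-based mechanism for efficient demand response programs," arXiv:1408.5366, 2014.

[2] H. Moulin, "The price of anarchy of serial, average and incremental cost sharing," *Economic Theory*, vol. 36, pp. 379–405, 2008.

[3] H. Moulin, "An efficient and almost budget balanced cost sharing method," *Games and Economic Behavior*, vol. 70, pp. 107–131, 2010.

[4] M. Egozcue, "Efficiency and fairness in cost sharing: Resolving Moulin's conjectures," arXiv:2612.26455, 2026.

[5] M. Guo and V. Conitzer, "Worst-case optimal redistribution of VCG payments in multi-unit auctions," *Games and Economic Behavior*, vol. 67, pp. 69–98, 2009.

[6] J. E. Roemer, "A public ownership resolution of the tragedy of the commons," *Social Philosophy and Policy*, vol. 6, no. 2, 1989.

[7] J. M. Sallee, "Pigou creates losers: On the implausibility of achieving Pareto improvements from efficiency-enhancing policies," NBER Working Paper 25831, 2019.

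[8] B. De Borger and S. Proost, "A political economy model of road pricing," *Journal of Urban Economics*, vol. 71, pp. 79–92, 2012.

[9] R. M. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Mathematics of Operations Research*, vol. 5, pp. 161–166, 1980.

[10] R. B. Myerson, "Incentives to cultivate favored minorities under alternative electoral systems," *American Political Science Review*, vol. 87, pp. 856–869, 1993.

[11] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, pp. 441–460, 2008.

[12] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan, "Derandomization of auctions," *Games and Economic Behavior*, vol. 72, pp. 1–11, 2011.

[13] O. Ben-Zwi, I. Newman, and G. Wolfovitz, "Hats, auctions and derandomization," *Random Structures & Algorithms*, vol. 46, no. 3, 2015.

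[14] J. Lorch, "Alternating T-shirt colors" (puzzle communicated by R. Leino, who had it from V. Shcherbina). Available: https://jaylorch.net/brainteasers/AlternatingTshirtColors/

[15] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.
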